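\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lx}{\lessapprox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Active Classification on Sobolev Balls with QuILT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the minimax exponent of active classification when the
regression function lies in a ball of the Sobolev space $W^{s,p}$. This family includes the
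reproducing kernel Hilbert spaces of all Mat\'ern kernels. Existing minimax theory assumes
H\"older smoothness, which limits roughness at every point. A Sobolev norm limits only the
total roughness, and all of it may sit on the decision boundary. We present QuILT, an
algorithm that treats dyadic cubes as the arms of a thresholding bandit. For every dimension
$d\ge2$, every $1\le p<\infty$ and $s>d/p$, and every margin exponent $0<\beta<2$, its excess
risk after $n$ labels is at most $n^{-r+o(1)}$ for an explicit $r$. We prove a matching lower
bound of order $n^{-r}$. The only smoothness information QuILT needs is an upper bound on
$s$. For a Mat\'ern kernel of order $\nu\ge1$ and $\beta=1$, the exponent is
$(2\nu+d-1)/(2\nu+2d-2)$. This exceeds $1/2$ in every dimension, whereas the exponent
$2\nu/(2\nu+d-1)$ given by the H\"older theory tends to zero as $d$ grows.
\end{abstract}

\section{INTRODUCTION}

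Many learning tasks come down to finding where an unknown function is positive, using as few
noisy measurements as possible. Examples include training a classifier with costly labels and
mapping a contaminated region. An \emph{active} learner chooses each measurement in light of
the earlier ones, so it can concentrate its effort near the decision boundary.

The minimax theory of this task was developed by \citet{castro}, \citet{minsker} and
\citet{lck} under H\"older conditions on the boundary or on the regression function. Kernel
and graph methods instead measure smoothness by an \emph{energy}, such as a Laplacian
quadratic form or the norm of a reproducing kernel Hilbert space (RKHS). For a Mat\'ern kernel
this energy is a Sobolev norm.

The difference matters for classification. An energy can be spent unevenly, and it does the
most harm on the small set where the function is nearly zero. The learner must therefore use
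different resolutions in different places. To our knowledge, the minimax rate of active
classification under a margin condition has not been determined for any $W^{s,p}$ ball with
$p<\infty$ and $d\ge2$.

In this paper, we find the exponent of that rate. We start from an idea of \citet{grapl} for
thresholding a signal of bounded energy on a graph. They feed a smoothed estimator to a
scale-free sampling index, and they analyze the result by comparing every arm with one
``helpful'' arm. The sampling rule never uses the size of the energy. We set up the continuous
problem in Section~\ref{sec:setup} and carry this idea over to it in Section~\ref{sec:alg},
where we also show that the resulting algorithm is optimal. All proofs are in the appendices.

\section{ACTIVE CLASSIFICATION ON SOBOLEV BALLS}\label{sec:setup}

\subsection{Active Classification}

Let $X\in[0,1)^d$ have law $P$, let $Y\in\{-1,1\}$, and let $f(x)=\E[Y\mid X=x]$. As in
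\citet{minsker}, unlabeled data are free, so $P$ is known. The learner sequentially chooses at
most $n$ points and receives an independent label at each. It then returns a classifier
$\widehat g$, whose excess risk is
\[
\Risk(\widehat g)=\int |f|\,\mathbf 1\{\widehat g\ne\sign f\}\,dP .
\]
We use Minsker's regularity and margin conditions. For a constant $A\ge1$,
\begin{align}
P(Q)&\in\{0\}\cup\big[\,|Q|/A,\ A|Q|\,\big] &&\text{for every dyadic cube $Q$},\label{eq:reg}\\
P(|f|\le t)&\le At^\beta &&\text{for every $t>0$},\label{eq:margin}
\end{align}
where $|Q|$ denotes volume. A boundary that $f$ crosses with nonzero gradient corresponds to
$\beta=1$.

For $\alpha$-H\"older $f$, \citet{lck}, extending \citet{minsker}, obtained the rate
\begin{equation}\label{eq:lck}
n^{-\alpha(1+\beta)/(2\alpha+[d-(\alpha\wedge1)\beta]_+)}
\end{equation}
up to logarithms. These papers give matching lower bounds when $\alpha\le1$ and
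$\alpha\beta\le d$, and when $\beta=1$. \citet{kyz} showed that the gain over passive learning
disappears if the set $\{f=0\}$ is exempted from \eqref{eq:margin}. For kernel classes,
\citet{gotovos} and \citet{wang} give upper bounds in terms of log-determinants, based on
confidence bands that hold at every point.

\subsection{Sobolev Balls}

The energy of $f$ on a cube $Q$ is
\[
\J(Q)=\sum_{|\alpha|=s}\int_Q|\partial^\alpha f|^p
\qquad\text{or}\qquad
\J(Q)=\sum_{|\alpha|=\lfloor s\rfloor}\iint_{Q\times Q}
\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^p}{|x-y|^{d+(s-\lfloor s\rfloor)p}}\,dx\,dy,
\]
according to whether or not $s$ is an integer. The Sobolev norm is given by
$\|f\|_{s,p}^p=\J([0,1)^d)+\sum_{|\alpha|<s}\|\partial^\alpha f\|_{L^p}^p$. Throughout the
paper we assume
\[
d\ge2,\qquad 1\le p<\infty,\qquad \nu\triangleq s-d/p>0,\qquad 0<\beta<2,
\]
and we take $f$ to be continuous. Let $\mathcal P$ be the class of pairs $(P,f)$ that satisfy
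\eqref{eq:reg}, \eqref{eq:margin} and $\|f\|_{s,p}\le L$. Its difficulty is described by the
following quantities.

\begin{definition}\label{def:rate}
Let $k=\lceil1/\beta\rceil$ and $m=k-1$. The \textbf{boundary dimension} is
\[
D=\begin{cases}
d-\beta k, & k\le\nu,\\[2pt]
\dfrac{d-\beta\nu}{1+\beta/p'},\quad\text{where } p'=\max\Big\{p,\dfrac{d-1}{k-\nu}\Big\}, & k>\nu .
\end{cases}
\]
For $b,e>0$, let $\sigma_e=\nu+e/p$ and $R(b,e)=\sigma_e(1+b)/(2\sigma_e+e)$. The
\textbf{rate exponent} is
\begin{equation}\label{eq:r}
r=\min\big\{R(\beta,D),\ R(1/m,\,d-1)\big\},
\end{equation}
where the second entry is omitted if $m=0$.
\end{definition}

One may read $\sigma_e$ as the smoothness that remains when $f$ is restricted to a set of
dimension $e$. Then $R(b,e)$ is the exponent for learning on such a set with margin exponent
$b$. We have $1\le\beta k<2$, and hence $0<D<d$. We also have
\begin{equation}\label{eq:star}
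\beta\sigma_D\ge d-D,\qquad\text{with equality if and only if } k\ge s-1/p .
\end{equation}
Indeed, if $k\le\nu$, then $\beta\sigma_D>\beta k=d-D$. If $k>\nu$, the difference between the
two sides is $\beta D(1/p-1/p')$.

\subsection{A Passive Approach}

As a baseline, consider a learner that receives $n$ independent copies of $(X,Y)$.

\begin{proposition}\label{prop:passive}
Fix $L>0$ and let $A$ be large enough. Let $(b,e)$ be the first pair that attains the minimum
in \eqref{eq:r}. There is $c>0$ such that, for large $n$, every passive learner satisfies
$\sup_{\mathcal P}\E\,\Risk(\widehat g)\ge c\,n^{-\sigma_e(1+b)/(2\sigma_e+d)}$.
\end{proposition}

Since $e<d$, this exponent is strictly smaller than $r$. We next show that adaptive sampling
reaches $r$.

\section{QuILT}\label{sec:alg}

The APT algorithm of \citet{apt} pulls the arm that minimizes
$(\text{estimated gap}+\varepsilon)\sqrt{\text{number of pulls}}$. \citet{grapl} showed that
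this rule and its helpful-arm analysis survive when the estimates are smoothed, at the price
of a bias controlled by the energy. We call our version \textbf{Qu}antile-\textbf{I}ndexed
\textbf{L}ocal \textbf{T}hresholding (\textbf{QuILT}); see Algorithm~\ref{alg:quilt}.

Our arms are cubes, and our smoother is a local polynomial fit. Let $\D_h$ be the set of
dyadic cubes of side $h$ with $P(Q)>0$, and let $\Pi_\ell$ be the space of polynomials of degree
at most $\ell$. Pulling $Q$ means drawing $X\sim P(\cdot\mid Q)$ and requesting its label. Let
$(\phi_j)$ be an orthonormal basis of $\Pi_\ell$ in $L^2(P(\cdot\mid Q))$. After $N_Q\ge1$
pulls, the fit is
\[
\widehat f_Q=\sum_j\Big(\frac1{N_Q}\sum_{i=1}^{N_Q}Y_i\,\phi_j(X_i)\Big)\phi_j .
\]
The distance of a function $g$ from the threshold on $Q$ is measured by the quantile
\[
q_{Q,v}(g)=\inf\big\{t\ge0:\ P(Q\cap\{|g|\le t\})\ge v\big\},\qquad 0<v\le P(Q).
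\]

\begin{algorithm}[ht]
\caption{QuILT}\label{alg:quilt}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $n$, degree $\ell$
\State $\Lambda\gets\log n$,\quad $J\gets\lceil\Lambda^2\rceil$,\quad $T\gets\lfloor n/(J+1)^3\rfloor$
\For{each \emph{run} $(h,v,\varepsilon)\in\{1,2^{-1},\dots,2^{-J}\}^3$}
  \State Take as arms the cubes $Q\in\D_h$ with $P(Q)\ge v$, and set each $N_Q\gets0$
  \State Skip this run if it has no arms or more than $T$ arms
  \For{$T$ rounds}
    \State $z_Q\gets\big(q_{Q,v}(\widehat f_Q)+\varepsilon\big)\sqrt{N_Q}$ for every arm, with $z_Q=0$ if $N_Q=0$
    \State Pull an arm that minimizes $z_Q$, and update its $N_Q$ and $\widehat f_Q$
  \EndFor
  \State Store $(Q,N_Q,\widehat f_Q)$ for every arm
\EndFor
\State \textbf{Output:} at $x$, consider the stored fits with $x\in Q$ and
$|\widehat f_Q(x)|\sqrt{N_Q}>\Lambda$. Return $\sign\widehat f_Q(x)$ for one whose cube is
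smallest, or $+1$ if there is none.
\end{algorithmic}
\end{algorithm}

The quantile lets the algorithm work at several resolutions. A small cube that a steep boundary
merely passes through holds little ambiguous mass. It therefore has a large gap and is cheap.
A cube of the same size on which $f$ stays near zero has a small gap and is sampled heavily.
The output rule is in the spirit of Lepski's method \citep{lepski}, and it follows the adaptive
nearest neighbor rule of \citet{aknn}.

\subsection{Error Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $\ell\ge\lceil s\rceil-1$. For every $\eta>0$ there is a constant $C$, independent of $n$,
such that QuILT satisfies
\[
\sup_{\mathcal P}\E\,\Risk(\widehat g)\le C\,n^{-r+\eta}.
\]
If $\nu>1$ and $\beta\ge1$, the factor $n^\eta$ can be replaced by a power of $\log n$.
\end{theorem}

\begin{remark}
The algorithm does not use $p$, $\beta$, $L$ or $A$, and it uses $s$ only through $\ell$. A
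single choice of $\ell$ therefore serves every class with $s\le\ell+1$.
\end{remark}

\begin{remark}
The Sobolev embedding allows one to apply \eqref{eq:lck} with $\alpha$ arbitrarily close to
$\nu$. Theorem~\ref{thm:upper} improves on this by a power of $n$ for all the parameters we
consider. This is because $\sigma_D,\sigma_{d-1}>\nu$ and $D\le d-(\nu\wedge1)\beta$, and because
$\beta<1/m\le1$ whenever $m\ge1$. The embedding allows every location to use the whole energy,
as does the per-arm confidence bound of \citet{grapl}. Our analysis uses the fact that disjoint
cubes must share it.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Fix $L>0$ and let $A$ be large enough. There is $c>0$ such that, for large $n$, every active
learner satisfies
\[
\sup_{\mathcal P}\E\,\Risk(\widehat g)\ge c\,n^{-r}.
\]
This holds even if the learner may query outside the support of $P$.
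\end{theorem}

The minimax excess risk is thus $n^{-r+o(1)}$. The hard instances explain the cases in
Definition~\ref{def:rate}.
\begin{itemize}
\item If $k\ge s-1/p$, the function is nearly zero on a small cube, which holds the perturbations.
\item If $k\le\nu$, the function vanishes to order $k$ on a hyperplane. The support approaches
that hyperplane along a Cantor-like set of dimension $D$.
\item If $\nu<k<s-1/p$, part of the energy is spent on making a piece of the hyperplane
\emph{steep}. Steepness relieves the margin condition, so more of the boundary can be
contested. This range has length $(d-1)/p$, so it has no H\"older counterpart.
\end{itemize}
The second entry of \eqref{eq:r} comes from a function that vanishes to order $m$ on a whole
hyperplane.

\subsection{Mat\'ern Kernels}

The RKHS of the Mat\'ern kernel of order $\nu$ on the unit cube is $W^{\nu+d/2,2}$, with an
equivalent norm \citep[see][]{kanagawa}. For $\beta=1$ and $\nu\ge1/2$ we have $D=d-1$, and so
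\[
r=\frac{2\nu+d-1}{2\nu+2d-2}>\frac12 .
\]
For example, take $\nu=5/2$ and $d=10$. The minimax rate is then $n^{-14/23}$ up to logarithms,
while \eqref{eq:lck} gives $n^{-5/14}$.

\section{CONCLUDING REMARKS}

We have identified the minimax exponent of active classification on Sobolev balls, and hence
on Mat\'ern RKHS balls. One thresholding bandit procedure attains it without knowing the
parameters of the class. Three questions remain. We do not determine the $n^{o(1)}$ factor.
We do not treat $d=1$ or $\beta\ge2$. Finally, our hard marginals have holes in their support,
like those of \citet{at} and \citet{minsker}, so for an exactly uniform marginal the rate may
be faster at some parameter values.

\appendix

\section{USEFUL LEMMAS}

The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on
$(d,s,p,\beta,L,A,\ell)$. For fixed $\eta>0$, we write $X\lx Y$ if $X\le C_\eta n^{C\eta}Y$,
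where only $C_\eta$ may depend on $\eta$. This notation absorbs powers of $\log n$. We may
assume throughout that $n$ is large.

Let $\|g\|_Q=\sup_Q|g|$. For $Q\in\D_h$, let $f_Q$ be the projection of $f$ onto $\Pi_\ell$ in
$L^2(P(\cdot\mid Q))$. We define the amplitude, the bias bound and the ambiguous mass of $Q$ by
\[
a_Q=\|f\|_Q,\qquad b_Q=C_0\,h^\nu\big(\J(Q)+|Q|\big)^{1/p},\qquad
\mu_Q(t)=P\big(Q\cap\{|f_Q|\le t\}\big).
\]
Note that $Q'\subseteq Q$ implies $b_{Q'}\le b_Q$. The next two lemmas are proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:basic}
For a suitable $C_0\ge1$, every $Q\in\D_h$ satisfies $\|\phi_j\|_Q\le C$ and
$\|f-f_Q\|_Q\le b_Q$. Moreover, for all $a,b>0$ and each fixed $\bar p\ge p$,
\begin{align}
\#\{Q\in\D_h: a_Q\le a\}&\lesssim a^\beta h^{-d},\label{eq:M}\\
\#\{Q\in\D_h: b_Q\ge b\}&\lesssim (h^\nu/b)^{\bar p}.\label{eq:E}
\end{align}
\end{lemma}

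Let $\kappa=d-D$. If $m\ge1$ and $\kappa>1$, define
\[
G(t,v,h)=\max_{0<a\le1}\ \min\Big\{a^{\beta(1-1/\kappa)}h^{1-d},\ \ a^\beta(t/a)^{1/m}/v\Big\}.
\]
Otherwise let $G=0$.

\begin{lemma}\label{lem:count}
For every $\eta>0$ there is a dyadic number $u\le1/2$ with the following property. If
$h\in[n^{-2/\nu},1]$ is a power of $u$, then for all $t,v>0$,
\[
\#\{Q\in\D_h:\mu_Q(t)\ge v\}\ \lx\ F(t,v,h)\triangleq t^\beta h^{-d}+h^{-D}+G(t,v,h).
\]
If $\nu>1$ and $\beta\ge1$, this holds with $u=1/2$ and with $\lesssim$ in place of $\lx$.
\end{lemma}

\section{PROOF OF THEOREM~\ref{thm:upper}}

The first two steps follow the pattern of \citet{apt} and \citet{grapl}.

\subsection{A Favorable Event}

In each run that is not skipped, draw the samples of every arm in advance. The coefficients of
$\widehat f_Q$ are averages of bounded variables whose means are the coefficients of $f_Q$.
Apply Hoeffding's inequality, with a union bound over at most $n^2$ triples (run, arm, count).
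With probability at least $1-Cn^2e^{-c\Lambda^2}$,
\begin{equation}\label{eq:event}
\|\widehat f_Q-f_Q\|_Q\le\Lambda/\sqrt{N_Q}\qquad\text{whenever } N_Q\ge1 .
\end{equation}
The failure probability is smaller than every power of $n$, so we assume \eqref{eq:event} from
now on.

\subsection{A Helpful Cube}

For a run $(h,v,\varepsilon)$ with at least one arm, let $\Delta_Q=q_{Q,v}(f_Q)+\varepsilon$.
Let $H=\sum_Q\Delta_Q^{-2}$, summed over the arms. Call the run \emph{affordable} if
$Z\triangleq\sqrt{T/H}\ge100\Lambda$. Since $\Delta_Q\le C$, an affordable run has at most
$C^2H\le T$ arms and is not skipped. We claim that at the end of an affordable run,
\begin{equation}\label{eq:helpful}
\Lambda/\sqrt{N_Q}\le\Delta_Q/50\qquad\text{for every arm } Q.
\end{equation}

The quantile $q_{Q,v}$ is $1$-Lipschitz with respect to $\|\cdot\|_Q$. Hence \eqref{eq:event}
gives $|z_Q-\Delta_Q\sqrt{N_Q}|\le\Lambda$ at all times. The final counts sum to
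$T=\sum_QZ^2\Delta_Q^{-2}$, so some arm $Q^*$ is pulled at least $Z^2\Delta_{Q^*}^{-2}\ge2$ times.
Just before its last pull, $Q^*$ has at least half of its final count. Its index is then at
least $Z/\sqrt2-\Lambda$, and this is the smallest index. At that moment, every arm therefore
satisfies $\Delta_Q\sqrt{N_Q}\ge Z/\sqrt2-2\Lambda\ge50\Lambda$. Counts only increase, which
proves \eqref{eq:helpful}.

\subsection{Localizing the Errors}

Fix $\eta$, and take $u$ from Lemma~\ref{lem:count}. The set $\{|f|\le1/n\}$ contributes at most
$An^{-1-\beta}\lesssim n^{-r}$ to the risk. The rest of the domain is covered by the shells
$S_t=\{t/2<|f|\le t\}$ with dyadic $t\in[1/n,1]$. Fix such a $t$.

Consider the cubes whose side is a power of $u$ and which satisfy $b_Q\le t/8$. The maximal
ones partition the domain up to a $P$-null set; this is the adaptive partition of \citet{bs}.
Let $\mathcal B_h$ be the set of maximal cubes of side $h$. If $h<1$, each of them lies in a
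cube $R$ of side $h/u$ with $b_R>t/8$. So $\mathcal B_h$ is empty unless $h\ge n^{-2/\nu}$, and
by \eqref{eq:E},
\[
\#\mathcal B_h\lx B\triangleq(h^\nu/t)^p .
\]
This bound is trivial for $h=1$. For $Q\in\mathcal B_h$ we have $P(S_t\cap Q)\le\mu_Q(2t)$.
Since $B\le n^p$, the cubes with $\mu_Q(2t)<2^{-J}$ contribute less than any power of $n$. We
group the other cubes by the dyadic number $v$ for which $v\le\mu_Q(2t)<2v$.

Suppose that the run $(h,v,t)$ is affordable. Let $Q$ belong to the group $(t,h,v)$, and let
$x\in S_t\cap Q$. Then $Q$ is an arm of this run, and $\Delta_Q\le3t$. We have
$|f_Q(x)|\ge3t/8$, while \eqref{eq:helpful} gives $\Lambda/\sqrt{N_Q}\le3t/50$. By
\eqref{eq:event}, it follows that $|\widehat f_Q(x)|\sqrt{N_Q}>\Lambda$. The output at $x$ thus
comes from a fit on some cube $Q'\subseteq Q$. By \eqref{eq:event}, that fit has the sign of
$f_{Q'}(x)$. Since $b_{Q'}\le t/8$, this is also the sign of $f(x)$.

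Errors therefore occur only in groups whose run is not affordable. There are
polylogarithmically many groups. It remains to show that each unaffordable group satisfies
\[
\rho\triangleq t\sum_{Q\text{ in the group}}P(S_t\cap Q)\ \lx\ n^{-r}.
\]

\subsection{Bounding an Unaffordable Group}

For $i\ge1$, an arm with $2^{i-1}t\le\Delta_Q<2^it$ has $\mu_Q(2^it)\ge v$. We count such arms
in two ways.
\begin{itemize}
\item By Lemma~\ref{lem:count}, their number is $\lx 2^{i(\beta\vee1)}F(t,v,h)$.
\item By \eqref{eq:E}, at most $CB$ of them have $b_Q>t$. Each of the others has mass at least
$v$ inside $\{|f|\le2^{i+1}t\}$. So their number is $\lesssim B+2^{i\beta}t^\beta/v$.
\end{itemize}
Since $\beta<2$, summing over $i$ gives $t^2H\lx\min\{F,\ B+t^\beta/v\}$, where $F=F(t,v,h)$.
An unaffordable run has $n\lx H$. Writing $M=nt^2$, we obtain
\begin{equation}\label{eq:unaff}
M\lx F\qquad\text{and}\qquad M\lx B+t^\beta/v .
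\end{equation}

The margin condition gives $\rho\lesssim t^{1+\beta}$, and counting the cubes of the group gives
$\rho\lx tv\min\{B,F\}$. The second inequality in \eqref{eq:unaff} says that $M\lx B$ or
$v\lx t^\beta/M$. In both cases,
\begin{equation}\label{eq:rho}
\rho\lx t^{1+\beta}\min\{1,B/M\}.
\end{equation}

We will use two elementary facts. First, if $\gamma\ge1+b$, then
\begin{equation}\label{eq:peak}
t^{1+b}\min\{1,(\tau/t)^\gamma\}\le\tau^{1+b}.
\end{equation}
Second, suppose that $M\lx Wh^{-e}$ for some $W,e>0$. Then $h\lx(W/M)^{1/e}$, and substituting
this into $B$ yields
\begin{equation}\label{eq:elim}
B/M\lx(\tau/t)^\gamma,\qquad
\tau=\big(W^\nu n^{-\sigma_e}\big)^{1/(2\sigma_e+e)},\qquad \gamma=p+2+2\nu p/e>3 .
\end{equation}

\subsection{Wrapping Up}

Let $h_1=n^{-1/(2\sigma_D+D)}$ and $\tau_1=h_1^{\sigma_D}$, so that
$\tau_1^{1+\beta}=n^{-R(\beta,D)}$. There are three cases, according to the largest term of $F$.

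\emph{The term $h^{-D}$ is largest.} Apply \eqref{eq:elim} with $W=1$ and $e=D$. Then
\eqref{eq:rho} and \eqref{eq:peak} give $\rho\lx\tau_1^{1+\beta}$.

\emph{The term $t^\beta h^{-d}$ is largest.} Now $h\lx(t^\beta/M)^{1/d}$. This gives
$B/M\lx(\tau_0/t)^\gamma$, with
\[
\tau_0=n^{-s/(2s+d-\beta\nu)},\qquad \gamma=p+2+(2-\beta)\nu p/d>3 .
\]
Hence $\rho\lx\tau_0^{1+\beta}$. By \eqref{eq:star},
$(d-\beta\nu)\sigma_D\le d\sigma_D-\nu(d-D)=Ds$, which implies $\tau_0\le\tau_1$.

\emph{The term $G$ is largest.} Here $m\ge1$ and $\kappa>1$. Let $a$ attain the maximum that
defines $G$. Then $M\lx G\le a^{\beta(1-1/\kappa)}h^{1-d}$, so \eqref{eq:elim} holds with
\[
\tau=\tau(a)=\big(a^{\beta\nu(1-1/\kappa)}\,n^{-\sigma_{d-1}}\big)^{1/(2\sigma_{d-1}+d-1)} .
\]
In addition to \eqref{eq:rho}, we have
$\rho\lx tvG\min\{1,B/G\}\lx a^{\beta-1/m}t^{1+1/m}\min\{1,B/M\}$. By \eqref{eq:peak},
\begin{equation}\label{eq:two}
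\rho\lx\min\Big\{\tau(a)^{1+\beta},\ \ a^{\beta-1/m}\,\tau(a)^{1+1/m}\Big\}.
\end{equation}
Let $a_1=h_1^{\kappa/\beta}$. The identity $\nu(\kappa-1)+\sigma_{d-1}D=\sigma_D(d-1)$ shows
that $\tau(a_1)=\tau_1$, and \eqref{eq:star} shows that $\tau_1\le a_1$. For $a\le a_1$, the
first entry of \eqref{eq:two} is at most $\tau_1^{1+\beta}$. On $[a_1,1]$, the second entry is a
constant multiple of a power of $a$, so it is largest at an endpoint. At $a=1$ it equals
$n^{-R(1/m,d-1)}$. At $a=a_1$ it equals $\tau_1^{1+\beta}(\tau_1/a_1)^{1/m-\beta}$, which is at
most $\tau_1^{1+\beta}$ because $1/m>\beta$.

In all three cases $\rho\lx n^{-r}$. Since $\eta$ was arbitrary, the first claim follows. If
$\nu>1$ and $\beta\ge1$, Lemma~\ref{lem:count} loses only a constant, and every other loss above
is a power of $\log n$. This proves the second claim. \qed

\section{PROOF OF THEOREM~\ref{thm:lower} AND PROPOSITION~\ref{prop:passive}}

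\subsection{A Reduction}

It suffices to prove both bounds with $(b,e)=(\beta,D)$ for every $\beta\in(0,2)$. To see this,
suppose that the second entry of \eqref{eq:r} is strictly smaller than the first. The function
$R(b,e)$ increases in $b$ and decreases in $e$, and $1/m>\beta$. So we must have $D<d-1$. Then
\eqref{eq:star} gives $\beta\sigma_{d-1}>1$, and hence $m<1/\beta<s-1/p$. For the margin
exponent $1/m$, Definition~\ref{def:rate} now gives boundary dimension exactly $d-1$. The class
with that margin exponent is contained in $\mathcal P$, so its lower bounds apply to
$\mathcal P$.

Fix a small dyadic $h$. We will construct $N\asymp h^{-D}$ bumps $\varphi_i$ with values in
$[0,1]$. They have disjoint supports of volume $O(h^d)$, and they are translates of one smooth
function rescaled by $h$. For some $\epsilon\asymp h^{\sigma_D}$, we set
\[
f_\omega=c_0\Big(f_{\rm out}+f_{\rm in}-\epsilon\sum_{i=1}^N\omega_i\varphi_i\Big),
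\qquad\omega\in\{0,1\}^N .
\]
The marginal $P$ will be uniform on a union of dyadic cubes that does not depend on $\omega$.

A sum of $N$ disjointly supported bumps of height $1$ and width $h$ has Sobolev norm
$\lesssim N^{1/p}h^{-\nu}$. This is immediate for integer $s$, and it follows for other $s$ by
interpolating between the adjacent integers. The perturbation in $f_\omega$ therefore has norm
$O(1)$.

\subsection{The Outer Part}

The bumps will meet the domain only inside a window $[0,w)^d$, where $w$ is dyadic and $w=1$
if $k\le\nu$. For each dyadic $y\in[2w,1/2]$, put the cube $[y,2y)\times[0,y)^{d-1}$ in the
support. Let $\psi\ge0$ be smooth and compactly supported, equal to $1$ on
$[1,2]\times[0,1]^{d-1}$ and equal to $0$ where $x_1\le1/2$. Define
\[
f_{\rm out}(x)=\sum_{y}y^{d/\beta}\,\psi(x/y).
\]
This function vanishes on the window, and it is at least $y^{d/\beta}$ on the cube of side $y$.
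The sum is empty unless $k>\nu$, and in that case $\beta\nu<\beta k<d$. Hence
$\|f_{\rm out}\|_{s,p}\lesssim\sum_yy^{d/\beta-\nu}\lesssim1$.

\subsection{The Window when $k\ge s-1/p$}

This case adapts the construction of \citet{minsker}. Take $\epsilon=h^{\sigma_D}$,
$f_{\rm in}=\epsilon/2$ and $w^d\asymp\epsilon^\beta$. Since equality holds in \eqref{eq:star},
the window consists of $N\asymp h^{-D}$ cubes $x^{(i)}+h[0,1)^d$. Put
$U_i=x^{(i)}+h[\frac14,\frac12)^d$ in the support. Let $\varphi_i$ equal $1$ on $U_i$ and vanish
outside the $i$-th cube.

\subsection{The Window when $k<s-1/p$}

Here we perturb a hyperplane, as \citet{lck} do for $\beta=1$. If $k>\nu$, then $\beta k\ge1$
gives $D\le d-1$, and we take $w\asymp h^{1-D/(d-1)}$ with $w\le1$. If $k\le\nu$, recall that
$w=1$. Let $g=w^{\nu-k}$ and
\[
f_{\rm in}(x)=g\,x_1^k\,\chi(x/w),
\]
where $\chi\ge0$ is smooth, compactly supported and equal to $1$ on $[0,1]^d$. This is a single
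bump of height $O(w^\nu)$ and width $w$, so its norm is $O(1)$.

For dyadic $y\le w$, let
\[
V(y)=\min\big\{(w/y)^{d-1},\ (gy^k)^\beta y^{-d}\big\}.
\]
Then $V(w)=1$, and $1\le V(y/2)/V(y)\le2^{d-1}$ because $1\le\beta k<d$. By the definition of
$D$, at $y=h$ the second entry is $\asymp h^{-D}$ and the first is $\gtrsim h^{-D}$. It follows
that $V(y)\asymp(gy^k)^\beta y^{-d}$ for all $y\le h$.

Build a tree of dyadic subcubes of $[0,w)^{d-1}$ that has $2^{\lfloor\log_2V(y)\rfloor}$ nodes of
side $y$. All nodes of a level get the same number of children, which lies between $1$ and
$2^{d-1}$. Then modify two levels. Below each node $x'+h[0,1)^{d-1}$, keep a single child and a
single grandchild, namely $x'+h[\frac14,\frac12)^{d-1}$. The resulting tree has $\asymp V(y)$
nodes of side $y$. In particular, it has $N\asymp h^{-D}$ nodes $I_1,\dots,I_N$ of side $h$.

Choose a dyadic $\lambda$ with $g\lambda^k\asymp h^{\sigma_D}$, and set $\epsilon=g(3\lambda)^k$.
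Since \eqref{eq:star} is strict here, $(\lambda/h)^k\asymp h^{\sigma_D-(d-D)/\beta}\to0$. We may
thus assume $\lambda\le h/4$. For every dyadic $y\in[\lambda,w/2]$ other than $2\lambda$, and
every node $I$ of side $y$, put $[y,2y)\times I$ in the support. We call these cubes
\emph{layer $y$}.

For $I_i=x'+h[0,1)^{d-1}$, let $\varphi_i$ vanish outside $(-h,h)\times I_i$ and equal $1$ on
$[0,h/2]\times(x'+h[\frac14,\frac12]^{d-1})$. Let $U_i$ be the part of layer $\lambda$ that lies
over $I_i$. On $U_i$ we have $f_\omega=c_0g\,(x_1^k-\omega_i(3\lambda)^k)$ with
$x_1\in[\lambda,2\lambda)$. On the other layers we have $x_1\ge4\lambda$. Consequently
$|f_\omega|\gtrsim c_0gy^k$ on every layer $y$. That layer has volume $\lesssim(gy^k)^\beta$, and
layer $\lambda$ has volume $\asymp\epsilon^\beta$.

\subsection{Wrapping Up}

We first check \eqref{eq:reg}. A dyadic cube of side $y$ that meets the support either lies
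inside one of the support cubes or strictly contains one. Consider the second possibility.
\begin{itemize}
\item If $y>w$, the cube is $[0,y)^d$. It contains the outer cube of side $y/2$ when $y\ge4w$,
and it contains the window when $y=2w$.
\item If $y\le w$ in the first construction, the sets $U_i$ fill at least a fraction $4^{-d}$ of
the cube.
\item If $y\le w$ in the second construction, the cube is $[0,y)\times I$ for a node $I$. It
contains a cube of layer $y/2$ or of layer $y/4$.
\end{itemize}
In every case the support fills a constant fraction of the cube, so \eqref{eq:reg} holds.

Next choose $c_0$ so small that $\|f_\omega\|_{s,p}\le L$ and $|f_\omega|\le1/2$. The support is a
union of pieces, each of volume $\lesssim\theta^\beta$ with $|f_\omega|\gtrsim\theta$ on it,
where $\theta$ runs through at most two geometric sequences. Summing over $\theta\lesssim t$ gives
\eqref{eq:margin}. So $(P,f_\omega)\in\mathcal P$ when $A$ is large enough.

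In both constructions $P(U_i)\asymp\epsilon^\beta/N$. On $U_i$, the function $f_\omega$ has size
$\gtrsim\epsilon$ and sign $(-1)^{\omega_i}$. Estimate $\omega_i$ by the majority label of
$\widehat g$ on $U_i$. Then
$\Risk(\widehat g)\gtrsim\epsilon^{1+\beta}N^{-1}\sum_i\mathbf 1\{\widehat\omega_i\ne\omega_i\}$.

Let $\mathbb P_\omega$ be the law of the transcript. Let $\omega^i$ be $\omega$ with bit $i$
flipped, and let $n_i$ be the number of queries at which $\varphi_i\ne0$. Since
$|f_\omega|\le1/2$, the chain rule gives
$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^i})\lesssim\epsilon^2\,\E_\omega n_i$. Assouad's
argument, with Pinsker's and Jensen's inequalities, now yields
\[
\operatorname*{avg}_\omega\ \E_\omega\Risk(\widehat g)\ \gtrsim\
\epsilon^{1+\beta}\Big(1-C\epsilon\sqrt{\operatorname*{avg}_{\omega,i}\ \E_\omega n_i}\Big).
\]
For an active learner, the average of $\E_\omega n_i$ is at most $n/N\lesssim nh^D$. Take $h$ to
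be a small constant multiple of $n^{-1/(2\sigma_D+D)}$. The bracket is then at least $1/2$, and
Theorem~\ref{thm:lower} follows. For a passive learner, $\E_\omega n_i\lesssim nh^d$. Taking $h$
to be a small constant multiple of $n^{-1/(2\sigma_D+d)}$ gives
Proposition~\ref{prop:passive}. \qed

\section{PROOF OF LEMMAS}\label{app:lemmas}

We begin with three facts about polynomials. They transfer to any cube by rescaling. We write
$\dist_Q$ for distance in the norm $\|\cdot\|_Q$.

\begin{lemma}\label{lem:poly}
Let $\bar\ell=\max\{\ell,m,1\}$ and $U=[0,1)^d$. There is $\delta\in(0,1/4)$ such that the
following hold for every nonzero $q\in\Pi_{\bar\ell}$, every $0\le j\le\bar\ell$, and every
dyadic cube $Q\subseteq U$ of side $u$. The constants do not depend on $u$.
\begin{enumerate}
\item[(i)] If $\dist_U(q,\Pi_j)\le4\delta\|q\|_U$, then $\|q\|_Q\ge cu^j\|q\|_U$. If in addition
$j\ge1$, then $|\{x\in U:|q(x)|\le t\|q\|_U\}|\le Ct^{1/j}$ for all $t>0$. The hypothesis always
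holds for $j=\bar\ell$.
\item[(ii)] $\dist_Q(q,\Pi_j)\le Cu^{j+1}\dist_U(q,\Pi_j)$.
\item[(iii)] At most $Cu^{1-d}$ of the cubes $Q$ satisfy $\inf_Q|q|\le\frac23\|q\|_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Normalize $\|q\|_U=1$. For $q_0\in\Pi_j$, consider the quantity
$\max_{i\le j}\max_{|\xi|=1}\inf_U|\partial_\xi^iq_0|$. It is continuous in $q_0$. It is positive
when $q_0\ne0$, as one sees by taking $i=\deg q_0$. By compactness, it is at least $c\|q_0\|_U$.
All norms on $\Pi_{\bar\ell}$ are equivalent. So for small $\delta$ there are $i\le j$ and a unit
vector $\xi$ with $|\partial_\xi^iq|\ge c$ on $U$.

Markov's inequality on $Q$ gives $c\le Cu^{-i}\|q\|_Q$, which is the first claim. For the
second claim we may assume $t\le1$. If $i\ge1$, we use the classical fact that a function on an
interval whose $i$-th derivative is at least $c$ in absolute value lies in $[-t,t]$ on a set of
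length at most $Ct^{1/i}$ \citep[see][]{ccw}. We apply it on each line parallel to $\xi$. If
$i=0$, the set is empty for $t<c$.

(ii) Subtract from $q$ its best approximation on $U$, and apply Taylor's theorem on $Q$ to the
remainder.

(iii) On such a cube, some coordinate $i$ satisfies $\|\partial_iq\|_Q\ge c\|q\|_Q/u$. Apply (i)
to $\partial_iq$ on $Q$. It shows that half of $Q$ lies in the set
$\Omega_i=\{x\in U:|\partial_iq|\ge c|q|/u\}$. On almost every line in direction $i$, the
restriction of $q$ is a nonzero polynomial. There $|q'/q|$ is at most $\bar\ell$ divided by the
distance to the nearest complex root. So the line meets $\Omega_i$ in length $O(u)$. Thus
$\sum_i|\Omega_i|\lesssim u$, and the count follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}

By \eqref{eq:reg}, $P(\cdot\mid Q)$ is at most $A^2$ times the uniform law on $Q$. By
Lemma~\ref{lem:poly}(i), each $q\in\Pi_\ell$ therefore satisfies $|q|\ge c\|q\|_Q$ with
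conditional probability at least $1/2$. Hence $\|q\|_Q\lesssim\|q\|_{L^2(P(\cdot\mid Q))}$. This
bounds the $\phi_j$, so the projection onto $\Pi_\ell$ is bounded in $\|\cdot\|_Q$. It follows
that $\|f-f_Q\|_Q\lesssim\dist_Q(f,\Pi_\ell)$.

The Bramble--Hilbert lemma \citep{ds}, combined with the Sobolev embedding, provides a
polynomial of degree less than $s$ that is uniformly within $Ch^\nu\J(Q)^{1/p}$ of $f$ on $Q$.
This proves the bias bound.

The cubes counted in \eqref{eq:M} are disjoint subsets of $\{|f|\le a\}$, and each has mass at
least $h^d/A$. So \eqref{eq:M} follows from \eqref{eq:margin}. The energy is superadditive over
disjoint cubes, so $\sum_{Q\in\D_h}b_Q^p\lesssim h^{\nu p}$. Therefore
$\sum_{Q\in\D_h}b_Q^{\bar p}\lesssim h^{\nu\bar p}$, which gives \eqref{eq:E}. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Suppose first that $\nu>1$ and $\beta\ge1$. Then $f$ is Lipschitz, $b_Q\lesssim h$ and
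$D=d-\beta$. If $\mu_Q(t)>0$, then $a_Q\lesssim t+h$, and the claim follows from \eqref{eq:M}.

In general, we follow the zero set from one scale to the next. The argument draws on the study
of almost polynomial functions by \citet{yomdin} and on the scale-by-scale coverings of
\citet{cnv}. Consider the tree of cubes of positive mass whose sides are powers of $u$. For a
constant $K\ge4$ to be chosen, we call a cube $Q$
\begin{itemize}
\item \emph{rough} if $a_Q\le Kb_Q$;
\item \emph{critical} if $\inf_Q|f|\le a_Q/2$;
\item \emph{simple} if $\dist_Q(f,\Pi_m)\le\delta a_Q$;
\item \emph{degenerate} if it is rough, or if it is critical and not simple.
\end{itemize}
The root is rough. Every ancestor of a critical cube is critical.

\paragraph{One generation.}
We claim that if $u$ is small and $K$ is large in terms of $u$, then every cube $R$ that is not
rough has the following properties. Here $c$ and $C$ do not depend on $u$.
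\begin{enumerate}
\item[(a)] $R$ has at most $Cu^{1-d}$ critical children.
\item[(b)] If $R$ is simple, then each child $Q$ is simple and $a_Q\ge cu^ma_R$.
\item[(c)] If a child $Q$ is not simple, then $a_Q\le Cu^ka_R$.
\end{enumerate}

Let $q=f_R$ and $\zeta=\|f-q\|_R\le a_R/K$, so that $a_R/2\le\|q\|_R\le2a_R$. By
Lemma~\ref{lem:poly}(i), every child satisfies $\|q\|_Q\ge cu^{\bar\ell}a_R$. We can therefore
choose $K$ so that
\[
\zeta\le\min\{\delta\|q\|_Q/100,\ u^ka_R\}\qquad\text{for every child } Q.
\]
A critical child then has $\inf_Q|q|\le\frac12\|q\|_Q+\frac32\zeta\le\frac23\|q\|_Q$. So (a)
follows from Lemma~\ref{lem:poly}(iii).

If $R$ is simple, then
\begin{equation}\label{eq:simple}
\dist_R(f_R,\Pi_m)\le2\delta a_R\le4\delta\|f_R\|_R .
\end{equation}
Lemma~\ref{lem:poly}(i) gives $a_Q\ge\frac12\|q\|_Q\ge cu^ma_R$. Lemma~\ref{lem:poly}(ii) then gives
\[
\dist_Q(f,\Pi_m)\le Cu^{m+1}\delta a_R+\zeta\le(Cu+1/50)\,\delta a_Q,
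\]
which proves (b) for small $u$.

Finally, if $Q$ is not simple, then Lemma~\ref{lem:poly}(ii) gives
$\delta a_Q<\dist_Q(f,\Pi_m)\le Cu^k\|q\|_R+\zeta$. This proves (c).

We now fix $u$ so small that the constants in (a)--(c) satisfy $C\le u^{-\eta}$ and $c\ge u^\eta$.
Along a chain of cubes of side at least $h$, they accumulate to a factor of at most
$h^{-\eta}\lx1$.

\paragraph{Degenerate cubes.}
We claim that for each side $y\ge h$ in the tree,
\begin{equation}\label{eq:deg}
\#\{\text{degenerate cubes of side } y\}\lx y^{-D}.
\end{equation}
Let $Q$ be such a cube. Let $R\supseteq Q$ be the smallest rough cube that contains it, and let
$w$ be the side of $R$. The cubes $Q'$ with $Q\subseteq Q'\subsetneq R$ are critical and not
rough. None of them is simple, since otherwise (b) would make $Q$ simple. We apply (a) and (c)
at every step below $R$ except the first, which costs only a constant $C_\eta$. This shows that
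each $R$ accounts for $\lx(w/y)^{d-1}$ cubes $Q$, and that
\[
a_Q\lx(y/w)^ka_R\lx(y/w)^kb_R .
\]

If $k\le\nu$, then $b_R\lesssim w^\nu\le w^k$. So $a_Q\lx y^k$, and \eqref{eq:M} gives
\eqref{eq:deg}.

If $k>\nu$, let $a_0=y^{\kappa/\beta}$. By \eqref{eq:M}, at most $Cy^{-D}$ cubes have
$a_Q\le a_0$. Each of the others has $a_0(w/y)^k\lx b_R$. Apply \eqref{eq:E} with $\bar p=p'$.
For each of the $O(\log n)$ values of $w$, the number of these cubes is
\[
\lx\Big(\frac{w^\nu(y/w)^k}{a_0}\Big)^{p'}\Big(\frac wy\Big)^{d-1}
=\Big(\frac{y^\nu}{a_0}\Big)^{p'}\Big(\frac yw\Big)^{(k-\nu)p'-(d-1)}
\le\Big(\frac{y^\nu}{a_0}\Big)^{p'}=y^{-D}.
\]
The last two steps use the definitions of $p'$ and $D$. This proves \eqref{eq:deg}.

\paragraph{The remaining cubes.}
Let $Q\in\D_h$ be nondegenerate with $\mu_Q(t)>0$. If $Q$ is not critical, then
$a_Q/2<\inf_Q|f|\le t+a_Q/K$, so $a_Q\le4t$. By \eqref{eq:M}, there are
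$\lesssim t^\beta h^{-d}$ such cubes.

Otherwise $Q$ is critical, simple and not rough. Since $\delta<1/4$, this is impossible when
$m=0$, so assume $m\ge1$. Take the smallest degenerate cube that contains $Q$. We call its child
that contains $Q$ the \emph{seed} of $Q$. Every cube from the seed down to $Q$ is critical and
nondegenerate, and is therefore simple and not rough.

Group the seeds by their side $w$ and by the dyadic number $a\le1$ for which their amplitude
lies in $(a/2,a]$. By \eqref{eq:M}, a nonempty group has $a\gtrsim w^{d/\beta}$, so there are
$O(\log^2n)$ groups. By \eqref{eq:deg} and \eqref{eq:M}, the number $S$ of seeds in a group
satisfies
\[
S\lx\min\{w^{-D},\ a^\beta w^{-d}\}.
\]
By (a), the group accounts for $\lx S(w/h)^{d-1}$ cubes $Q$. If $\kappa\le1$, this number is
$\lx w^{\kappa-1}h^{1-d}\le h^{-D}$, and we are done. If $\kappa>1$, it is
\[
\lx\min\{w^{\kappa-1},\ a^\beta/w\}\,h^{1-d}\le a^{\beta(1-1/\kappa)}h^{1-d},
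\]
where we bounded the minimum by a weighted geometric mean.

By (b), each of these cubes satisfies $(h/w)^ma\lx a_Q$. Inequality \eqref{eq:simple} holds with
$Q$ in place of $R$. So Lemma~\ref{lem:poly}(i) and \eqref{eq:reg} give
\[
\mu_Q(t)\lesssim h^d(t/a_Q)^{1/m}\lx h^{d-1}w\,(t/a)^{1/m}.
\]
Summed over the group, these masses total $\lx Sw^d(t/a)^{1/m}\lx a^\beta(t/a)^{1/m}$. Hence
$\lx a^\beta(t/a)^{1/m}/v$ of the cubes have $\mu_Q(t)\ge v$. Together with the previous count,
this shows that each group contributes $\lx G(t,v,h)$ cubes. Summing over the groups completes
the proof. \qed

\end{document}
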